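# Robust Boosting at AdaBoost's Rate and the Limits of Dynamic Huberizing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rosset proposed making boosting robust by capping the observation weights ("Huberizing" the loss), and asked how the cap should change over time and in response to problematic observations. We answer both questions for worst-case training error. We assume only that each weak learner does as well, under the current weights, as a rule with margin $\gamma$ on the clean observations and $-1$ on a hidden fraction $\eta$ of outliers. For fixed-step boosting we find the number of iterations needed to reach error $\delta$, with the exact leading constant as $\delta\to0$ for fixed $\gamma$ and $\eta/\delta$. To this order, outliers cost nothing up to a sharp threshold, about $\eta=\gamma\delta/2$ for small $\gamma$. Beyond it they slow down every weighted vote. The optimal algorithm gives each problematic observation its own cap. We also find the best rate for dynamic convex losses, up to a factor that tends to 1 as $\gamma\to0$. It is attained by a Huberized exponential loss that only grows more robust.

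## 1. INTRODUCTION

AdaBoost [7] reduces the training error exponentially fast, but it can let a few outliers take almost all the weight. Rosset [13] connected boosting to bagging through a family of Huberized losses, whose weights are capped, and proved a polynomial iteration bound when all observations are weakly learnable. He then suggested losses that change during the run, and left two questions open: in which direction should robustness change over time, and how should it react to problematic observations?

In this paper we determine how much such changes can achieve. Let $\gamma$ be the edge available on clean data, $\eta$ the fraction of outliers and $\delta$ the target training error. If all the outliers lie in an equally weighted set of mass $\delta$, the edge guaranteed on that set is only

$$\Delta=\gamma-(1+\gamma)\eta/\delta .$$

We assume $0<\Delta<\gamma$. Without outliers, the optimal number of iterations is about $2\gamma^{-2}\ln(1/\delta)$ [4]. With outliers, the best earlier bound we know is $O(\Delta^{-2}\ln(1/\delta))$, which follows from smooth boosting [1].

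The table gives our results for fixed-step boosting against a worst-case weak learner. Each entry is the optimal coefficient of $\ln(1/\delta)$ as $\delta\to0$, up to a factor that tends to 1 as $\gamma\to0$.

| Weights | Stopping time | Coefficient |
|---|---|---|
| Arbitrary, $\Delta\ge\gamma/2$ | fixed or adaptive | $2/\gamma^2$ |
| Arbitrary, $\Delta\le\gamma/2$ | fixed or adaptive | $1/(2\Delta(\gamma-\Delta))$ |
| Dynamic convex loss | adaptive | $2/(\gamma\Delta)$ |
| Dynamic convex loss | fixed | $2/\Delta^2$ |

For arbitrary weights we obtain the exact coefficient for every $\gamma$. We also show that the threshold near $\Delta=\gamma/2$ stays the same when the final vote may use arbitrary coefficients.

## 2. BOOSTING, OUTLIERS AND A GAME

The components of our problem are:

- A sample $\{\mathbf x_i,y_i\}_{i=1}^n$ with $y_i\in\{-1,+1\}$, and a hidden set $O$ of at most $\eta n$ outliers.
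- Weak learners $h_t$ with values in $\{-1,+1\}$. We call $a_{it}=y_ih_t(\mathbf x_i)$ the *answer* on observation $i$.
- The margins $m_{it}=\sum_{j\le t}a_{ij}$, measured in steps. The training error $\mathrm{err}_t$ is the fraction of all observations with $m_{it}\le0$.

ALGORITHM 1. *Generic fixed-step boosting with outliers*

*For $t=1:T$,*

1. *The booster chooses weights $w_{it}\ge0$ as a function of the earlier answers.*
2. *It receives answers satisfying*

$$\sum_i w_{it}(a_{it}-\gamma)+(1+\gamma)\sum_{i\in O}w_{it}\ \ge\ 0. \tag{1}$$

Comments:

1. Suppose that a convex combination $F$ of dictionary functions has $y_iF(\mathbf x_i)\ge\gamma$ for $i\notin O$. The minimizer of the weighted error has $\sum_iw_{it}a_{it}\ge\sum_iw_{it}y_iF(\mathbf x_i)$, so it satisfies (1).
2. For $O=\emptyset$, (1) is the weak learnability condition of [13] with $\gamma=2\lambda$, and Algorithm 1 is Freund's majority-vote game [4].
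3. We call a booster *convex* if, in each iteration, its weights are a nonincreasing function of the current margins. This function may depend on the whole history. The class includes every adaptively chosen sequence of differentiable, decreasing, convex losses, and every decay scheme of [13].

Fix $\gamma\in(0,1)$ and $\rho\in(0,\gamma/(1+\gamma))$. Set $\eta=\rho\delta$ and $L=\ln(1/\delta)$, so that

$$(1+\gamma)\rho=\gamma-\Delta .$$

The booster may know $\gamma,\eta,\delta,T$ and $n$. A *guarantee* must hold for every $n$, every $O$ and all answers satisfying (1). We consider the least $T$ for which some booster guarantees each of the following:

- $T_{\rm fix}$: $\mathrm{err}_T\le\delta$.
- $T_{\rm stop}$: $\mathrm{err}_t\le\delta$ for some $t\le T$.
- $T_{\rm vote}$: for some $\alpha\in\mathbb R^T$, at most $\delta n$ observations have $\sum_t\alpha_ta_{it}\le0$.

Clearly $T_{\rm vote}\le T_{\rm stop}\le T_{\rm fix}$. The superscript "cvx" restricts the booster to be convex. Limits of these quantities are taken as $\delta\to0$.

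### 2.1 Rates and exponents

For a step size $\epsilon>0$, define

$$\psi(\epsilon)=-\ln(\cosh\epsilon-\gamma\sinh\epsilon),\qquad \sigma(\epsilon)=\frac{\psi(\epsilon)}\epsilon,\qquad c(\epsilon)=\frac{\tanh\epsilon}{1-\gamma\tanh\epsilon}.$$

We omit the argument when it is clear. Since $e^{-\epsilon a}=\cosh\epsilon-a\sinh\epsilon$ for $a=\pm1$,

$$e^{-\epsilon(a-\sigma)}=1+c(\gamma-a). \tag{2}$$

The function $\psi$ is strictly concave. Its maximum is at $\epsilon_0=\operatorname{artanh}\gamma$, where it equals AdaBoost's exponent $\psi_0=-\frac12\ln(1-\gamma^2)$. It vanishes at $0$ and $2\epsilon_0$, and $\sigma$ decreases from $\gamma$ to $0$ between them. Put

$$\Upsilon=\psi_0/\epsilon_0,\qquad E(\Delta)=\sup\{\psi(\epsilon):0<\sigma(\epsilon)<\Delta\}.$$

If $\Delta\ge\Upsilon$, then $E(\Delta)=\psi_0$. Otherwise $E(\Delta)=\epsilon_\Delta\Delta<\psi_0$, where $\epsilon_\Delta\in(\epsilon_0,2\epsilon_0)$ solves $\sigma(\epsilon_\Delta)=\Delta$. As $\gamma\to0$, we have $\Upsilon=\gamma/2+O(\gamma^3)$ and $\epsilon_\Delta=2(\gamma-\Delta)+O(\gamma^3)$.

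The lower bounds use the divergence

$$D(x)=\frac{1+x}2\ln\frac{1+x}{1+\gamma}+\frac{1-x}2\ln\frac{1-x}{1-\gamma}.$$

Direct calculation gives $D(0)=\psi_0$, $D'(0)=-\epsilon_0$, $D''(x)=1/(1-x^2)$ and $D(\psi'(\epsilon))=\psi(\epsilon)-\epsilon\psi'(\epsilon)$.

Let $S_t$ be a sum of $t$ independent signs with mean $\gamma$, and let $k$ be a possible value of $S_t$. Then

$$P(S_t=k)\ge\frac{e^{-tD(k/t)}}{t+1},\qquad P(S_t\le0)\ge\frac{(1-\gamma)e^{-tD(0)}}{2(t+1)}. \tag{3}$$

The first inequality is the standard bound for a type class [2, Chapter 11]. The second follows by taking $k=0$ and appending one negative sign when $t$ is odd.

## 3. BOOSTING WITH INDIVIDUAL WEIGHT DECAY

By (1), the harm an outlier can do depends on its total weight over the run. We therefore control this total. Each observation starts with exponential weights. If it falls too far behind, it is flagged and receives a cap that depends on the time of flagging.

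ALGORITHM 2. *Boosting with individual caps*

*The inputs are $\gamma$, $\epsilon\in(0,2\epsilon_0)$ and $T$. Put $H=3+\sqrt T\,(4+\frac52\ln T)$, and assume $\sigma T>H$.*

1. *Start every observation unflagged, with $V_i=T^{-2}e^{\epsilon H-\psi T}$.*
2. *For $t=1:T$,*

   (a) *Set $w_{it}=cV_i$ if $i$ is unflagged, and $w_{it}=\min\{q_i,V_i/\sqrt T\}$ if it is flagged.*

   (b) *Receive the answers and replace $V_i$ by $V_i+w_{it}(\gamma-a_{it})$.*

   (c) *If $i$ is unflagged and $V_i\ge T^{-2}$, flag it and set $q_i=1/(1+(\gamma-\sigma)(T-t))$.*

THEOREM 1. *If the answers satisfy (1), then for every outlier fraction $\eta$, Algorithm 2 attains*

$$\mathrm{err}_T\le e^{-\psi T+\epsilon H}+(1+\gamma)\,\eta\left(\frac1{\gamma-\sigma}+\frac cT\right). \tag{4}$$

PROOF. We follow one observation and drop its index. Write $s=\sqrt T$. Since $\sigma T>H$, we have $s>4$. Thus $V$ stays positive after flagging, and by (2) it is positive before flagging.

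The total weight before flagging is at most $c/T$. If flagging occurs at time $t^*$, the total weight afterwards is at most $q(T-t^*)$. Hence

$$\sum_tw_t\le\frac cT+\frac1{\gamma-\sigma}. \tag{5}$$

We claim that $m_T\le0$ implies $V_T\ge1$. Let $g_t=m_t+\sigma(T-t)-H$. By (2), $V_t=T^{-2}e^{-\epsilon g_t}$ up to and including the time of flagging. Now $g_0>0>g_T$, and $g$ falls by less than 2 per iteration. So the observation is flagged at some time $t^*$, and

$$m_{t^*}\ge H-2-\sigma(T-t^*). \tag{6}$$

Write $w(V)=\min\{q,V/s\}$, and define

$$U(V)=\begin{cases}V/q,&V\ge sq,\\ s+s\ln(V/(sq)),&V<sq.\end{cases}$$

Then $U'(V)=1/w(V)$ and $U(V)\le V/q$. Since $q\le1$ and $V_{t^*}\ge T^{-2}$, we also have $U(V_{t^*})\ge-\frac52s\ln T$.

The function $w(\cdot)$ is $1/s$-Lipschitz. For $w=w(V)$, it follows that $w(V+wu)$ is at most $w(1+u/s)$ when $u\ge0$, and at least $w(1+u/s)$ when $u\le0$. Therefore, for $z=\gamma-a\in(-1,2)$,

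$$U(V+wz)-U(V)=\int_0^z\frac{w\,du}{w(V+wu)}\ge s\ln(1+z/s)\ge z-\frac4s .$$

Summing over the iterations after $t^*$ and using (6),

$$U(V_T)\ge-\tfrac52s\ln T+\gamma(T-t^*)+m_{t^*}-m_T-4s\ge1+(\gamma-\sigma)(T-t^*)=\frac1q .$$

Thus $V_T\ge qU(V_T)\ge1$, as claimed.

Finally, sum over the observations and apply (1):

$$n\,\mathrm{err}_T\le\sum_iV_{iT}=nV_0+\sum_{t,i}w_{it}(\gamma-a_{it})\le nV_0+(1+\gamma)\sum_{i\in O}\sum_tw_{it}.$$

Together with (5), this gives (4). □

For $\epsilon=\epsilon_0$, the first term of (4) is $(1-\gamma^2)^{T/2}e^{O(\sqrt T\ln T)}$. The second is about $2\eta/\gamma$ when $\gamma$ is small and $T$ is large. This choice keeps AdaBoost's exponent and requires no knowledge of $\eta$.

## 4. LIMITS OF ARBITRARY WEIGHTING SCHEMES

We now show that the tradeoff in (4) cannot be improved, even if $\eta$ is known. The adversary first answers at random, so that a set of mass about $\delta$ falls behind. It hides the outliers in that set, which then recovers at a rate of only about $\Delta$.

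### Equal steps

THEOREM 2. *For fixed $0<\Delta<\gamma<1$,*

$$\lim\frac{T_{\rm fix}}L=\lim\frac{T_{\rm stop}}L=\frac1{E(\Delta)} .$$

PROOF. For the upper bound, take $\epsilon$ with $0<\sigma(\epsilon)<\Delta$. As $T\to\infty$, the second term of (4) divided by $\delta$ tends to $(\gamma-\Delta)/(\gamma-\sigma)<1$. So $(1+o(1))L/\psi(\epsilon)$ iterations suffice. Now optimize over $\epsilon$.

For the lower bound, fix $E_1>E(\Delta)$ and let $T=\lfloor L/E_1\rfloor$. We show that $T_{\rm stop}>T$ for small $\delta$.

*Parameters.* We have

$$\inf_{-1<x<0}\frac{\Delta D(x)}{\Delta-x}\le E(\Delta).$$

For $\Delta\ge\Upsilon$, this follows by letting $x\uparrow0$. For $\Delta<\Upsilon$, take $x=\psi'(\epsilon_\Delta)$, for which $D(x)=\epsilon_\Delta(\Delta-x)$. We can therefore choose $x\in(-1,0)$, then $\tau<1$ slightly above $\Delta/(\Delta-x)$, and then $\Delta_1$ slightly above $\Delta$, so that

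$$\tau D(x)<E_1,\qquad \beta:=-\tau x-(1-\tau)\Delta_1>0 .$$

Choose $\rho_1\in(0,\rho)$ with $\Delta_1-\gamma+(1+\gamma)\rho_1>0$, and $\zeta>0$ with $(1+\zeta)\rho_1<\rho$. Finally, take $\gamma_1>\gamma$ so close to $\gamma$ that $\tau D_1(x)<E_1$, where $D_1$ is the divergence $D$ with $\gamma_1$ in place of $\gamma$.

*Construction.* Let $t_1=\lceil\tau T\rceil$, and let $k$ be the largest integer at most $xt_1$ with the parity of $t_1$. Independently for each observation, draw provisional answers $\tilde a_{it}$ as follows.

1. The first $t_1$ answers are independent with mean $\gamma_1$. Let $\pi$ be the probability that they sum to $k$. By (3), $\pi/\delta\to\infty$.
2. If they sum to $k$, call the observation a *victim* with probability $(1+\zeta)\delta/\pi$. This probability is at most $1/2$ for small $\delta$.
3. The remaining answers are independent, with mean $\Delta_1$ for victims and $\gamma_1$ for the others.
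4. Put each victim in $O$ with probability $\rho_1$, independently of its answers.

In each iteration, the adversary answers $+1$ on the $M$ observations of largest weight, breaking ties by index. Elsewhere it gives the provisional answers. The number $M$ will not depend on $n$.

*The error stays above $\delta$.* For $t\le t_1$, a provisional margin is nonpositive with probability at least

$$\frac{(1-\gamma_1)e^{-t_1D_1(x)}}{2(t_1+1)},$$

by (3) and $D_1(0)\le D_1(x)$. For $t_1<t\le T$, a victim's provisional margin has mean at most $-\beta T$ and variance at most $T$. A provisional margin is then nonpositive with probability at least $(1+\zeta)\delta(1-1/(\beta^2T))$. Both bounds exceed $\delta$ when $\delta$ is small.

Fix such a $\delta$ and let $n\to\infty$. At most $MT$ observations ever have an answer changed. By the law of large numbers, with probability tending to one, $|O|\le\rho\delta n$ and $\mathrm{err}_t>\delta$ for all $t\le T$.

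*The answers satisfy (1).* Fix $t$. Let $X_i=\tilde a_{it}-\gamma$ if $t\le t_1$, and $X_i=\tilde a_{it}-\gamma+(1+\gamma)I\{i\in O\}$ if $t>t_1$. Condition on all earlier provisional answers and, if $t>t_1$, on the set of victims. The weights are then fixed. The $X_i$ are independent, have variance at most 2, and have mean at least

$$\xi=\min\{\gamma_1-\gamma,\ \Delta_1-\gamma+(1+\gamma)\rho_1\}>0 .$$

Let $w^*$ be the $M$-th largest weight. Let $R$ be the set of observations outside the top $M$, and $W$ its total weight. The left side of (1) is at least $(1-\gamma)Mw^*+\sum_{i\in R}w_{it}X_i$. This is nonnegative if $W=0$. Otherwise, by Chebyshev's inequality, it is negative with probability at most

$$\frac{2w^*W}{(\xi W+(1-\gamma)Mw^*)^2}\le\frac1{2\xi(1-\gamma)M}.$$

With $M=\lceil T/(\xi(1-\gamma))\rceil$, condition (1) holds in all iterations with probability at least $1/2$. For large $n$, some outcome therefore has all the required properties. □

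### Arbitrary coefficients

Theorem 2 concerns equal steps, as in the algorithm of [13]. The threshold $\Upsilon$ does not depend on this restriction.

THEOREM 3. *Fix $0<\Delta<\gamma<1$. If $\Delta\ge\Upsilon$, then $\lim T_{\rm vote}/L=1/\psi_0$. If $\Delta<\Upsilon$, then $\liminf T_{\rm vote}/L>1/\psi_0$.*

PROOF. We use the same adversary. Let $\tilde a\in\{-1,+1\}^T$ be the provisional answers of one observation. It suffices to show, for small $\delta$, that $P(\langle\alpha,\tilde a\rangle\le0)>\delta$ for all $\alpha$ with $\|\alpha\|_2=1$. These events form a finite family, so the law of large numbers applies to all of them at once.

We first show that if $z\in[-\frac12,\frac12]^T$ and $\langle\alpha,z\rangle\le0$, then

$$P(\langle\alpha,\tilde a\rangle\le0)\ge\exp\Big(-\sum_tD_1(z_t)-O(\sqrt T)\Big), \tag{7}$$

uniformly in $\alpha$ and $z$. Let $Q$ be the law of independent signs $a_t$ with means $z_t$, and let $X=\langle\alpha,a-z\rangle$. Each nonzero summand of $X$ has kurtosis at most $7/3$, so $\mathbb E_QX^4\le3(\mathbb E_QX^2)^2$. The Cauchy–Schwarz and Hölder inequalities give

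$$Q(X\le0)\ge\frac{(\mathbb E_Q|X|)^2}{4\,\mathbb E_QX^2}\ge\frac1{12}.$$

Let $P_1$ be the law of independent signs with mean $\gamma_1$. Under $Q$, the variable $\ln(dQ/dP_1)$ has mean $\sum_tD_1(z_t)$ and variance $O(T)$. With $Q$-probability at least $1/24$, it is within $O(\sqrt T)$ of its mean and $X\le0$. The law of $\tilde a$ is at least $P_1/2$, by step 2 of the construction. This proves (7).

Suppose $\Delta\ge\Upsilon$. For any $E_1>\psi_0$, take $\gamma_1$ close enough to $\gamma$ that $D_1(0)<E_1$, and apply (7) with $z=0$. This gives the lower bound, and Theorem 2 gives the upper bound.

Suppose $\Delta<\Upsilon$. Choose the parameters of the construction for some $E_1\in(E(\Delta),\psi_0)$. Choose constants $K,h>0$ with

$$(1+\zeta)(1-2/K^2)>1,\qquad h(1+K)\le\tfrac12,\qquad h\le\epsilon_0\beta/4 .$$

Now move $\gamma_1$ closer to $\gamma$ so that $D_1(0)\le\psi_0+h^2$, and increase $E_1$ if necessary so that $\psi_0-h^2<E_1<\psi_0$. The construction remains valid.

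Let $d$ be the mean answer vector of a victim, so that $\sum_td_t\le-\beta T$. A victim's first $t_1$ answers are exchangeable with a fixed sum, and its later answers are independent. Hence, for a victim, $\langle\alpha,\tilde a\rangle$ has variance at most $t_1/(t_1-1)\le2$.

If $\langle\alpha,d\rangle\le-K$, Chebyshev's inequality shows that the victims alone contribute probability at least $(1+\zeta)\delta(1-2/K^2)>\delta$.

Otherwise take $z=-h(d+K\alpha)$, which satisfies the conditions of (7). We have

$$\sum_tz_t\ge h\beta T-hK\sqrt T,\qquad \sum_tz_t^2\le2h^2(T+K^2).$$

Taylor's theorem gives $D_1(z_t)\le D_1(0)-z_t\operatorname{artanh}\gamma_1+z_t^2$. Therefore

$$\sum_tD_1(z_t)\le T\big(D_1(0)-\epsilon_0h\beta+2h^2\big)+O(\sqrt T)\le T(\psi_0-h^2)+O(\sqrt T).$$

Since $T\le L/E_1$, the bound (7) exceeds $\delta$ for small $\delta$. Thus $\liminf T_{\rm vote}/L\ge1/E_1>1/\psi_0$. □

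## 5. PROPERTIES OF DYNAMIC CONVEX LOSS FUNCTIONS

Algorithm 2 can give different weights to observations with the same margin. We now ask what is possible with one convex loss per iteration.

### Making the loss more robust

Consider the weights

$$w_{i,t+1}=\min\{1,e^{-\epsilon(m_{it}-\theta_t)}\},\qquad \theta_t=-L/\epsilon+\sigma t. \tag{8}$$

Up to scaling, these come from the Huberized exponential loss of [13] with step size $\epsilon$ and Huberizing point $\epsilon\theta_t$. The decay parameter of that loss is $p_t=1/(1+e^{\epsilon\theta_t})$, which moves from boosting towards bagging.

PROPOSITION 4. *For fixed $0<\Delta<\gamma<1/4$,*

$$\limsup\frac{T^{\rm cvx}_{\rm stop}}L\le\frac{\gamma}{(1-\gamma^2)\Delta\psi_0},\qquad \limsup\frac{T^{\rm cvx}_{\rm fix}}L\le\frac2{(1-3\gamma^2)\Delta^2}.$$

*The first bound is attained by (8) with $\epsilon=\epsilon_0$, holding $\theta_t$ fixed once it is at least 1. The second is attained by (8) with $\epsilon=\Delta$.*

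PROOF. Let $\phi(x)=1/\epsilon-x$ for $x\le0$ and $\phi(x)=e^{-\epsilon x}/\epsilon$ for $x>0$. Put $w=-\phi'$. Since $w(x)e^{\epsilon x}$ is nondecreasing, integration gives, for all real $x$ and $z$,

$$\phi(x+z)-\phi(x)\le w(x)(e^{-\epsilon z}-1)/\epsilon. \tag{9}$$

Let $\Phi_t=\frac1n\sum_i\phi(m_{it}-\theta_t)$, so that $\Phi_0=\delta/\epsilon$. Apply (9) with $z=a-\sigma$, then use (2), (1) and $w\le1$. As long as $\theta_t$ is moving, we obtain

$$\Phi_t\le\frac\delta\epsilon\big(1+c(\gamma-\Delta)t\big). \tag{10}$$

*Adaptive stopping.* With $\epsilon=\epsilon_0$, the point $\theta_t$ stops at a time $T_1=L/\psi_0+O(1)$. After that, a misclassified observation has weight 1, and its next step stays in the linear region. Its potential changes by $-a=w(\gamma-a)-\gamma$. For any other observation, (9) bounds the change by $w(\gamma-a)$, because $(e^\epsilon-1-\epsilon)/\epsilon\le\gamma$.

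By (1), each iteration after $T_1$ that starts with error above $\delta$ lowers $\Phi$ by at least $\gamma\delta-(1+\gamma)\eta=\Delta\delta$. The error therefore reaches $\delta$ by time $T_1+\Phi_{T_1}/(\Delta\delta)+1$. The first bound follows from (10), since $c=\gamma/(1-\gamma^2)$ and $\epsilon_0\ge\gamma$.

*Fixed stopping.* Take $\epsilon=\Delta$. Hoeffding's lemma gives $\psi\ge\gamma\Delta-\Delta^2/2$, and $c\le\Delta/(1-\gamma\Delta)$. Hence

$$\psi-c(\gamma-\Delta)\ge\frac{\Delta^2}2-\frac{\gamma^2\Delta^2}{1-\gamma^2}\ge\frac{(1-3\gamma^2)\Delta^2}2 .$$

If $T\ge L/(\psi-c(\gamma-\Delta))$, then $\epsilon\theta_T\ge c(\gamma-\Delta)T$. Every misclassified observation has potential at least $1/\epsilon+\theta_T$, so (10) gives $\mathrm{err}_T\le\delta$. □

### The cost of convexity

A convex booster cannot discount the observations with the lowest margins. The adversary exploits this by driving a small *reserve*, which contains the outliers, far below zero. Later, correct answers on the reserve pay for wrong answers on a larger set.

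LEMMA 5. *Let $\gamma$, $\rho$, $\mu\in[\rho,1)$, $r\in(0,1]$ and $v\in[0,1]$ be rational, with*

$$u:=\frac{\gamma-\Delta}\mu-\gamma>0,\qquad \mu r-(1-\mu)v=\Delta .$$

*Fix $0<\ell<u/r$ and $K<(1+\ell)/D(v\ell)$. For all sufficiently small rational $\delta$ and all $T$ with $\sqrt L\le T\le KL$, an adversary satisfying (1) can force $\mathrm{err}_T\ge\delta$ against every convex booster. If $v=0$, it can force $\mathrm{err}_t\ge\delta$ for all $t\le T$.*

PROOF. The assumptions imply $u\le1$, $uv/r<\gamma$ and

$$\mu(r+u)=(1-\mu)(v+\gamma). \tag{11}$$

Only finitely many rational proportions occur below. We choose $n$ so that all group sizes are integers.

To *steer* a group with drift $d$, answer correctly on the fraction $(1+d)/2$ of its members with the lowest margins, and wrongly on the rest. The mean margin changes by $d$. If the margins start equal, then by induction they stay within 2 of each other. Since the booster is convex, $\sum wa\ge d\sum w$ over the group.

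Let the reserve $B$ have $\mu\delta n$ members, including the $\rho\delta n$ outliers. We steer $O$ and $B\setminus O$ separately with the same drifts. They then have the same margin distribution, so $O$ carries a fraction $\rho/\mu$ of the weight $W_B$ of $B$. With drift $d$, the reserve therefore contributes at least $(d+u)W_B$ to (1).

Put $t_1=\lceil T/(1+\ell)\rceil$ and $t_2=T-t_1\le\ell t_1$.

*The first $t_1$ iterations.* Steer $B$ with drift $-u$. Outside $B$, answer correctly on a fraction $(1+\gamma)/2$ of the observations at each margin. Then (1) holds, and the margins outside $B$ have exactly the distribution of $S_t$.

Choose an integer $k\in[vt_2-4,vt_2-2]$ with the parity of $t_1$. We have $k/t_1\to v\ell$. By (3) and the choice of $K$, for small $\delta$ at least $\delta n$ observations outside $B$ have margin $k$ at time $t_1$. Let $G$ consist of $(1-\mu)\delta n$ of them.

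*The last $t_2$ iterations.* Steer $B$ with drift $r$ and $G$ with drift $-v$. Answer correctly elsewhere. Throughout this phase, margins in $G$ are at least $-6$. Margins in $B$ are at most $2-(u-r\ell)t_1$, which is below $-6$ for small $\delta$. Convexity gives $W_B/\mu\ge W_G/(1-\mu)$. By (11), the left side of (1) is at least

$$(r+u)W_B-(v+\gamma)W_G\ge0 .$$

At time $T$, all $\delta n$ members of $B\cup G$ have nonpositive margins. If $v=0$, this holds at every time from $t_1$ to $T$. In that case the second bound in (3), with $K<(1+\ell)/D(0)$, also gives $\mathrm{err}_t\ge\delta$ for $t\le t_1$. □

THEOREM 6. *For fixed $0<\Delta<\gamma<1/4$,*

$$\liminf\frac{T^{\rm cvx}_{\rm stop}}L\ge\frac{(1-\gamma)\gamma}{\Delta\psi_0},\qquad \liminf\frac{T^{\rm cvx}_{\rm fix}}L\ge\frac{2(1-\gamma^2)}{(1+3\sqrt\gamma)^2\Delta^2}.$$

*Both schedules of Proposition 4 are therefore optimal among convex boosters, up to factors that tend to 1 as $\gamma\to0$, uniformly in $\Delta$.*

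PROOF. Replace $\gamma$ by a slightly larger square of a rational, $\rho$ by a slightly smaller rational $\rho'$, and $\delta$ by a rational in $(\delta,\delta\rho/\rho')$. An adversary for the new parameters is legal for the old ones, and the error it forces is strictly above the old $\delta$. The claimed bounds are continuous in the parameters, so we may use Lemma 5.

Theorem 2 excludes $T<\sqrt L$ and shows that both lower limits are at least $1/\psi_0$. When $u>0$, letting $\ell\uparrow u/r$ in Lemma 5 gives the lower bound

$$\frac{1+u/r}{D(uv/r)} \tag{12}$$

for fixed stopping, and also for adaptive stopping if $v=0$.

For adaptive stopping, take $\mu=\gamma$, $r=\Delta/\gamma$ and $v=0$. Then $r+u=1-\gamma$, and (12) is the claimed bound. If $u\le0$, the claimed bound is at most $1/\psi_0$.

For fixed stopping, take $\mu=\sqrt\gamma<\frac12$, $r=1$ and $v=(\mu-\Delta)/(1-\mu)$. If $u>0$, put

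$$x=uv=\Big(\gamma-\frac\Delta{1-\mu}\Big)\Big(1-\frac\Delta\mu\Big).$$

If $u\le0$, then $\gamma\le\Delta/(1-\mu)$, and we put $x=0$. In both cases the lower limit is at least $1/D(x)$, with $0\le x<\gamma$ and

$$\gamma-x\le\Delta\Big(\frac1{1-\mu}+\mu\Big)\le\Delta(1+3\sqrt\gamma).$$

The result follows from $D(x)\le(\gamma-x)^2/(2(1-\gamma^2))$. □

For example, take $\gamma=0.1$ and $\Delta=0.06>\Upsilon$. To leading order, Algorithm 2 needs $199L$ iterations, the same as without outliers. The best convex booster with adaptive stopping needs between $298L$ and $336L$.

## 6. DISCUSSION

For worst-case training error with equal steps, we can now answer the two questions of [13]:

- Among convex losses, growing more robust over time is optimal in the limit of small edges. It suffices to move the Huberizing point linearly, and to hold it near zero if the stopping time is adaptive.
- Problematic observations are best treated individually. Individual caps preserve AdaBoost's exponent whenever $\eta/\delta\le(\gamma-\Upsilon)/(1+\gamma)$, and no weighted vote preserves it beyond that point.

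The closest earlier work is on smooth boosting. Capped weights appear in MadaBoost [3] and SmoothBoost [15], and SmoothBoost already uses a linearly moving threshold. Barak, Hardt and Kale [1] keep the normalized weights below $1/(\delta n)$ while using a number of iterations logarithmic in $1/\delta$; see also [16]. Under (1), such weights have edge at least $\Delta$. The order of the fixed-time bound in Proposition 4 is therefore known. Theorem 6 shows that convex boosters with a fixed stopping time cannot improve that order, while Theorem 2 reduces the dependence on $1/\Delta$ from quadratic to linear and gives the exact constant.

Our use of one potential per observation, and of a randomly answering adversary, follows Freund [4] and Schapire [14]. The value $1/\psi_0$ without outliers is due to Freund. The variable $V_i$ can be read as the wealth of a proportional bettor [8]. The function $\Upsilon$ is known in another role, as the margin guaranteed by AdaBoost [12].

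Non-convex weights have been proposed for robustness in [5, 6, 11]. Long and Servedio [9, 10] showed that convexity limits the noise that can be tolerated. Our bounds count iterations at noise levels that convex and non-convex methods both tolerate, and they allow the loss to change adaptively.

Our lower bounds allow any weak learner satisfying (1), so a particular dictionary may behave better. Our upper bounds apply to boosting by resampling only when its answers satisfy (1). The factor $e^{O(\sqrt T\ln T)}$ in Theorem 1 may matter at practical values of $T$. Two constants remain open: the one for arbitrary vote coefficients when $\Delta<\Upsilon$, and the one for convex boosters at a fixed $\gamma$.
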